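\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathcal{E}}
\allowdisplaybreaks

\title[Identifying mixtures of diffusion processes]{Identifying mixtures of scalar diffusion processes from logarithmically many observations per path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study clustering of one-dimensional diffusion processes by their state-dependent volatility when each path is observed only at times $0,h,\ldots,nh$, with $h>0$ arbitrary and fixed. The number of clusters, the drift and volatility functions, the mixing proportions and the initial laws are all unknown. Suppose that the coefficients are smooth and Lipschitz, that the volatilities are positive and distinct as functions, and that each cluster has Ornstein--Uhlenbeck or Brownian dynamics above some unknown level. We prove that mixtures with at most $M$ clusters are identifiable if $n\geq\lfloor\log_2M\rfloor+3$ and are not identifiable if $n\leq\lfloor\log_2M\rfloor$. No rank or genericity condition is imposed. For general Markov chains, $n$ must grow at least linearly in $M$. If the parametric form at high levels is replaced by nonparametric regularity conditions at infinity, then $n=2\lceil\log_2M\rceil+5$ suffices, and $n=2$ suffices when the tails of the clusters are also separated. On $\sigma$-compact subsets of these models, we estimate the number of clusters and all other unknowns with strong consistency as the number of paths grows.
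\end{abstract}

\maketitle

\section{Introduction}

Model-based clustering describes a collection of time series as a sample from a finite mixture of dynamic models; see, e.g., Xiong and Yeung \cite{XY} and Ren and Barnett \cite{RB}. When the series are long, the dynamics of each one can be estimated separately. In longitudinal studies, however, there are often many individuals and only a few measurements of each. The clusters must then be recovered from the joint law of a short segment, and the first question is how long that segment has to be.

The answer is known for several other mixture models. If the observations of an individual are independent and identically distributed given the label, then $2M-1$ observations are necessary and sufficient for $M$ unrestricted components; see Rabani et al.\ \cite{RSS} and Vandermeulen and Scott \cite{VS}. Mixtures of general Markov chains therefore need at least that many. A bounded number suffices under rank-type conditions on the unknown transition kernels; see Kasahara and Shimotsu \cite{KS}, Gupta et al.\ \cite{GKV} and Higgins and Jochmans \cite{HJ}. Spaeh and Tsourakakis \cite{ST} applied such conditions to continuous-time chains with finitely many states. In a different setting, Chen and Moitra \cite{CM} showed that the law of a mixture of $M$ subcubes of the Boolean cube is determined by moments of order $O(\log M)$, although its components are not identifiable.

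A single scalar diffusion can be identified and estimated at a fixed sampling interval under standard conditions; see Hansen and Scheinkman \cite{HS} and Gobet et al.\ \cite{GHR}. For several diffusions, De Gregorio and Iacus \cite{DI} clustered paths through their individually estimated Markov operators. Delattre et al.\ \cite{DGS} treated continuously observed equations with a Gaussian mixture of random effects in the drift, and Denis et al.\ \cite{DDET} studied nonparametric classification from labelled paths. Our starting point is the mixture model of Kusano and Uchida \cite{KU}, in which clusters are defined by their volatilities and have unknown drifts. For constant volatilities and a fixed number of paths observed at increasing frequency, they estimated the number of clusters, the volatilities and the labels consistently. They left state-dependent volatilities open, and their sampling scheme does not allow consistent estimation of the drifts or the mixing proportions.

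We consider this model with state-dependent volatilities and many paths, and ask how much of the high-frequency record is needed. We know of no earlier answer for nonparametric mixtures of diffusions. Suppose that the coefficients are smooth and Lipschitz, and have Ornstein--Uhlenbeck or Brownian form above an arbitrarily high unknown level. We show that, at every sampling interval, the least number of increments that identifies all mixtures with at most $M$ clusters lies between
\begin{align*}
\lfloor\log_2M\rfloor+1\quad\text{and}\quad\lfloor\log_2M\rfloor+3 .
\end{align*}
The volatilities may cross or coincide on large sets, and the transition densities may be linearly dependent at every starting point. The main step converts a linear relation among laws of discretely observed diffusions into a relation with one observation fewer and at most half as many terms. It treats the eigenvalue equations of the generators as differential modules. Under nonparametric conditions at infinity we obtain the same logarithmic order, with a gap of a factor of two. We also give separation conditions under which four or two increments suffice, and a consistent estimator on $\sigma$-compact parameter sets.

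Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the results and Section \ref{sec:ex} illustrates them. The proofs are in Section \ref{sec:proof}, apart from two lemmas on transition densities, which are proved in the Appendix.

\section{Model, notation and assumptions}\label{sec:model}

Fix $h>0$. A \emph{mixture} with $G$ clusters is a collection $\vartheta=\{(\pi_g,a_g,\sigma_g,\nu_g)\}_{g=1}^G$, where $\pi_g>0$, $\sum_g\pi_g=1$, and each $\nu_g$ is an arbitrary probability measure on $\R$. A latent label $Z$ equals $g$ with probability $\pi_g$. Given $Z=g$, the observed process solves
\begin{align*}
dX_t=a_g(X_t)\,dt+\sigma_g(X_t)\,dW_t,\qquad X_0\sim\nu_g,
\end{align*}
where $W$ is a standard Wiener process independent of $(Z,X_0)$. As in \cite{KU}, clusters are distinguished by volatility. Thus it is part of the definition of a mixture that
\begin{align}
\sigma_g\not\equiv\sigma_l\qquad(g\neq l).\label{distinct}
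\end{align}
Mixtures that differ by a permutation of the labels are regarded as equal.

Let $P_{\vartheta,n}$ be the law of $(X_0,X_h,\ldots,X_{nh})$. A class of mixtures is \emph{identifiable from $n$ increments} if $\vartheta\mapsto P_{\vartheta,n}$ is injective on that class. This includes identification of $G$.

For coefficients $(a,\sigma)$, set
\begin{align*}
c(x)=\exp\biggl(\int_0^x\frac{2a}{\sigma^2}\biggr),\quad m=\frac{2c}{\sigma^2},\quad
Lf=\frac{\sigma^2}{2}f''+af'=\frac{(cf')'}{m},\quad \psi(x)=\int_0^x\frac1\sigma .
\end{align*}
We write $L^*$ for the formal adjoint of $L$ and $p(t,x,y)$ for the transition density, and put $U(x,y)=\int_y^\infty p(h,x,r)\,dr$. A subscript $g$ refers to $(a_g,\sigma_g)$. Finally, $v(\theta)=\int_0^he^{2\theta t}dt$.

A mixture satisfies one of the following assumptions if each of its pairs $(a,\sigma)=(a_g,\sigma_g)$ does. All constants are unknown and may depend on the cluster.
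\begin{enumerate}
\item[\textbf{[A1]}] $a$ and $\sigma$ are infinitely differentiable and globally Lipschitz, and $\sigma>0$.
\item[\textbf{[A2]}] There are $R,\theta,\mu\in\R$ and $s>0$ such that $a(x)=\theta x+\mu$ and $\sigma(x)=s$ for $x\geq R$.
\item[\textbf{[A3]}] The functions $\sigma$, $1/\sigma$, $a^{(j)}$ $(1\leq j\leq3)$ and $\sigma^{(j)}$ $(1\leq j\leq4)$ are bounded. Moreover, either $a$ is bounded, in which case we put $\theta=0$, or $a'(x)\to\theta\leq0$ and $x\sigma'(x)\to0$ as $|x|\to\infty$.
\end{enumerate}

\begin{remark}
\textbf{[A2]} and \textbf{[A3]} are alternatives. \textbf{[A2]} places no restriction on the coefficients below the level $R$. \textbf{[A3]} prescribes no parametric form anywhere.
\end{remark}

\begin{remark}
Condition \eqref{distinct} cannot simply be omitted. Started at zero, the solution of $dX_t=\tanh(X_t)dt+dW_t$ has the same path law as the equally weighted mixture of $W_t+t$ and $W_t-t$; see Benjamini and Lee \cite{BL}. All three diffusions satisfy \textbf{[A1]} and \textbf{[A3]}.
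\end{remark}

\section{Main results}\label{sec:main}

Let $M\geq1$ be an integer. Our first two theorems locate the required number of increments up to an additive error of two.

\begin{theorem}\label{thm:upper}
The class of mixtures with at most $M$ clusters that satisfy \textbf{[A1]} and \textbf{[A2]} is identifiable from $n$ increments whenever
\begin{align*}
n\geq\lfloor\log_2M\rfloor+3 .
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $1\leq n\leq\lfloor\log_2M\rfloor$. There are mixtures $\vartheta\neq\tilde\vartheta$ with at most $M$ clusters, satisfying \textbf{[A1]}--\textbf{[A3]} and $X_0=0$, such that $P_{\vartheta,n}=P_{\tilde\vartheta,n}$ for every $h>0$. If $n\leq\lfloor\log_2M\rfloor-1$, they can be chosen with different numbers of clusters.
\end{theorem}

The logarithmic order does not depend on the exact form assumed in \textbf{[A2]}.

\begin{theorem}\label{thm:robust}
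The class of mixtures with at most $M$ clusters that satisfy \textbf{[A1]} and \textbf{[A3]} is identifiable from $n$ increments whenever $n\geq2\lceil\log_2M\rceil+5$.
\end{theorem}

Next, we consider two state-dependent versions of the requirement that constant volatilities be distinct. In the first, $x_*\in\R$ is a given point. In the second, $I_g(y)=\psi_g(y)^2/\{2v(\theta_g)\}$, with $\theta_g$ as in \textbf{[A3]}.
\begin{enumerate}
\item[\textbf{[B1]}] The numbers $\sigma_1(x_*),\ldots,\sigma_G(x_*)$ are distinct.
\item[\textbf{[B2]}] $\liminf_{y\to+\infty}y^{-2}|I_g(y)-I_l(y)|>0$ for all $g\neq l$.
\end{enumerate}

\begin{theorem}\label{thm:sep}
The following statements hold with no bound on the number of clusters.
\begin{enumerate}
\item[(a)] The class of mixtures satisfying \textbf{[A1]}, \textbf{[A2]} and \textbf{[B1]} is identifiable from four increments.
\item[(b)] The class of mixtures satisfying \textbf{[A1]}, \textbf{[A3]} and \textbf{[B2]} is identifiable from two increments, but not from one.
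\end{enumerate}
\end{theorem}

Finally, we turn to estimation. Let $(Z_j,\mathbb X_j)$, $j=1,\ldots,J$, be independent copies of $(Z,(X_{ih})_{i=0}^n)$ under a mixture $\vartheta^*$ with $G^*$ clusters. Only the $\mathbb X_j$ are observed. We say that mixtures converge to $\vartheta$ if they eventually have the same number of clusters as $\vartheta$ and, after relabelling, the proportions converge, the initial laws converge weakly, and the coefficients converge locally uniformly with all derivatives. This convergence is metrizable. We impose the following condition on the parameter space $\Theta$.
\begin{enumerate}
\item[\textbf{[C]}] $\Theta$ is the union of given nonempty compact sets $\Theta_1\subset\Theta_2\subset\cdots$ of mixtures satisfying \textbf{[A1]}.
\end{enumerate}

Let $\chi_\vartheta$ be the characteristic function of $P_{\vartheta,n}$ and $\hat\chi_J$ the empirical characteristic function of the $\mathbb X_j$. Following the minimum distance principle of Wolfowitz \cite{Wo}, put $\mathbf H_J(\vartheta)=\|\hat\chi_J-\chi_\vartheta\|$, using the $L^2$ norm of the standard Gaussian measure on $\R^{n+1}$. Define
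\begin{align*}
\hat k_J=\min\Bigl\{k\ \Big|\ \min_{\vartheta\in\Theta_k}\mathbf H_J(\vartheta)\leq J^{-1/5}\Bigr\},
\end{align*}
with $\hat k_J=1$ if there is no such $k$. Let $\hat\vartheta_J$ be a measurable minimizer of $\mathbf H_J$ over $\Theta_{\hat k_J}$, and let $\hat G_J$ be its number of clusters. Write $\mathbf Q_j(g;\vartheta)$ for the conditional probability under $\vartheta$ that $Z_j=g$, given the observations of the $j$-th path at times $h,\ldots,nh$. Let $\hat Z_j$ be the smallest maximizer of $\mathbf Q_j(\cdot\,;\hat\vartheta_J)$.

\begin{theorem}\label{thm:est}
Fix $n\geq1$. Suppose that \textbf{[C]} holds, that $\vartheta^*\in\Theta$, and that $\Theta$ is identifiable from $n$ increments, for instance by Theorem \ref{thm:upper}, \ref{thm:robust} or \ref{thm:sep}. Then, almost surely as $J\to\infty$, $\hat G_J=G^*$ eventually and $\hat\vartheta_J\to\vartheta^*$. With the corresponding relabelling,
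\begin{align*}
\frac1J\sum_{j=1}^J\mathbf 1\{\hat Z_j\neq Z_j\}\longrightarrow1-\mathrm E\Bigl[\max_g\mathbf Q_1(g;\vartheta^*)\Bigr]\quad\text{almost surely}.
\end{align*}
\end{theorem}

\begin{remark}
The last limit is the Bayes risk for classifying $(X_h,\ldots,X_{nh})$ when $\vartheta^*$ is known. It is positive if $G^*\geq2$, because all cluster densities are positive. We do not obtain rates of convergence or an efficient algorithm. We also do not know whether the factor two in Theorem \ref{thm:robust} can be removed.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Constant volatilities}
Suppose that the $\sigma_g$ are distinct constants and that \textbf{[A1]} and \textbf{[A3]} hold with a common unknown $\theta$. Then $I_g(y)=y^2/\{2v(\theta)\sigma_g^2\}$, so \textbf{[B2]} holds. This covers arbitrary cluster-specific smooth drifts that are bounded together with their derivatives. It also covers the models simulated in \cite{KU}, where $a_g(x)=-2x$. By Theorem \ref{thm:sep} (b), two increments identify such a mixture within this class, including its drifts and mixing proportions.

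\subsection{Locally deformed Brownian motions}\label{sec:parity}
Let $\eta\not\equiv0$ be smooth and compactly supported in $(0,1)$, with $|\eta'|\leq1/2$. For $\epsilon\in\{0,1\}^k$, set
\begin{align*}
\Phi_\epsilon(x)=x+\sum_{i=1}^k\epsilon_i\,\eta(x-i).
\end{align*}
This diffeomorphism preserves each interval $(i,i+1)$. The process $\Phi_\epsilon(W_t)$ is a diffusion with coefficients
\begin{align*}
\sigma_\epsilon=\Phi_\epsilon'\circ\Phi_\epsilon^{-1},\qquad a_\epsilon=\tfrac12\Phi_\epsilon''\circ\Phi_\epsilon^{-1},
\end{align*}
which satisfy \textbf{[A1]}--\textbf{[A3]}. The $2^k$ volatilities are distinct, since $\sigma_\epsilon\equiv1$ on $(i,i+1)$ exactly when $\epsilon_i=0$. For fixed $x$ and $y$, the density $p_\epsilon(h,x,y)$ depends on at most two coordinates of $\epsilon$. Hence, for $k\geq3$, the functions $p_\epsilon(h,x,\cdot)$ are linearly dependent for every $x$ and $h$. Theorem \ref{thm:upper} nevertheless applies to their mixtures.

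\subsection{A nonparametric parameter space}
Let $\Theta_k$ consist of the mixtures with at most $M$ clusters that satisfy \textbf{[A1]}, satisfy \textbf{[A2]} with $R=k$, and obey
\begin{gather*}
\pi_g\geq\frac1k,\quad\sigma_g\geq\frac1k,\quad|a_g(0)|+\sigma_g(0)\leq k,\quad\int|x|\,\nu_g(dx)\leq k,\\
|a_g^{(j)}|+|\sigma_g^{(j)}|\leq k^j(j!)^k\quad(j\geq1),\qquad\max_{|x|\leq k}|\sigma_g(x)-\sigma_l(x)|\geq\frac1k\quad(g\neq l).
\end{gather*}
These sets are compact by the Arzel\`a--Ascoli and Prokhorov theorems. On their union, Theorem \ref{thm:est} applies for $n\geq\lfloor\log_2M\rfloor+3$. The function $\eta$ above can be taken in a Gevrey class, so the union contains the mixtures of Theorem \ref{thm:lower}. Thus no consistent estimator of $G^*$ exists on it for $1\leq n\leq\lfloor\log_2M\rfloor-1$.

\section{Proofs}\label{sec:proof}

\begin{lemma}\label{lem:density}
Suppose that \textbf{[A1]} holds. Then $p(t,x,y)=q(t,x,y)m(y)$, where $q$ is smooth, positive and symmetric in $(x,y)$, and $\partial_tq=L_xq=L_yq$. Moreover:
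\begin{enumerate}
\item[(a)] $q$ and $\partial_yq$ are real analytic in $t>0$. For every $j\geq0$, the functions $\partial_t^jq$ and $\partial_t^j\partial_yq$ are bounded in $t>0$ and tend to zero as $t\downarrow0$, locally uniformly on $\{x\neq y\}$.
\item[(b)] For $\lambda>0$, there are positive solutions $\phi^\pm_\lambda$ of $L\phi=\lambda\phi$ such that
\begin{align*}
\int_0^\infty e^{-\lambda t}q(t,x,y)\,dt=\phi^+_\lambda(x\wedge y)\phi^-_\lambda(x\vee y).
\end{align*}
For each $x$, $(\phi^\pm_\lambda)'(x)/\phi^\pm_\lambda(x)\sim\pm\sqrt{2\lambda}/\sigma(x)$ as $\lambda\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
These facts are classical. Details are given in Appendix \ref{app:density}.
\end{proof}

As in Yakowitz and Spragins \cite{YS}, we reduce identifiability to a question of linear independence.

\begin{lemma}\label{lem:reduce}
Let $\vartheta\neq\tilde\vartheta$ satisfy \textbf{[A1]} and $P_{\vartheta,n}=P_{\tilde\vartheta,n}$. There are $x_0\in\R$, a nonempty finite family of distinct pairs $(a_g,\sigma_g)$, $g\in A$, and numbers $d_g\neq0$ such that
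\begin{align}
\sum_{g\in A}F_{g,n}\equiv0,\qquad\text{where}\quad F_{g,k}(x_1,\ldots,x_k)=d_g\prod_{i=1}^kp_g(h,x_{i-1},x_i).\label{relation}
\end{align}
The pair $(a_g,\sigma_g)$ occurs in $\vartheta$ if $d_g>0$ and in $\tilde\vartheta$ if $d_g<0$. In particular, at most two elements of $A$ share a volatility function.
\end{lemma}

\begin{proof}
Index by $g$ the distinct pairs that occur in either mixture. Put $\Delta_g=\pi_g\nu_g-\tilde\pi_g\tilde\nu_g$, giving weight zero to a pair that is absent. The measure $\Delta=\sum_g|\Delta_g|$ is nonzero. Let $d_g(\cdot)=d\Delta_g/d\Delta$. For every box $E\subset\R^n$ with rational corners,
\begin{align*}
\sum_gd_g(x_0)\int_E\prod_{i=1}^np_g(h,x_{i-1},x_i)\,dx_1\cdots dx_n=0
\end{align*}
for $\Delta$-almost every $x_0$. Choose $x_0$ for which all these identities hold and $\sum_g|d_g(x_0)|=1$. Let $A=\{g\mid d_g(x_0)\neq0\}$. Continuity gives \eqref{relation}, and the last assertion follows from \eqref{distinct}.
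\end{proof}

Each identifiability statement will be proved by deriving a contradiction from \eqref{relation}. By taking marginals, it suffices to treat the smallest admissible $n$. From now on, $A$, $x_0$ and $F_{g,k}$ are as in Lemma \ref{lem:reduce}. Note that $F_{g,0}=d_g$ and that $F_{g,k}$ never vanishes.

For $k\geq0$, we call a nonempty set $S\subset A$ \emph{dependent of order $k$} if there are a point $z\neq x_0$ and pairs of real polynomials $(\alpha_g,\beta_g)\neq(0,0)$, $g\in S$, such that
\begin{align}
\sum_{g\in S}F_{g,k}(x_1,\ldots,x_k)\bigl\{\alpha_g(\partial_t)+\beta_g(\partial_t)\partial_y\bigr\}q_g(t,x_k,y)\big|_{y=z}=0\label{dependent}
\end{align}
for all $x_1,\ldots,x_k\in\R$ and \emph{all} $t>0$.

\begin{lemma}\label{lem:eigen}
Suppose that $S$ is dependent of order $k$. For all sufficiently large $\lambda$, there are nowhere vanishing solutions $e_g(\cdot,\lambda)$ of $L_ge=\lambda e$ on $\R\setminus\{z\}$ such that
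\begin{align}
\sum_{g\in S}F_{g,k}(x_1,\ldots,x_k)\,e_g(x_k,\lambda)=0\qquad(x_k\neq z).\label{eigen}
\end{align}
For each $x\neq z$, $|\partial_xe_g(x,\lambda)/e_g(x,\lambda)|\to\infty$ as $\lambda\to\infty$. Moreover, $|S|\geq2$.
\end{lemma}

\begin{proof}
Take the Laplace transform of \eqref{dependent} in $t$. By Lemma \ref{lem:density} (a), integration by parts produces no boundary terms. We obtain \eqref{eigen} with
\begin{align*}
e_g(x,\lambda)=\phi^\pm_{g,\lambda}(x)\bigl\{\alpha_g(\lambda)\phi^\mp_{g,\lambda}(z)+\beta_g(\lambda)(\phi^\mp_{g,\lambda})'(z)\bigr\},
\end{align*}
where the upper signs apply for $x<z$ and the lower signs for $x>z$. Divide the expression in braces by $\phi^\mp_{g,\lambda}(z)$. The first term is then zero or of integer order in $\lambda$, and the second is zero or of half-integer order. They are not both zero, so their sum is nonzero for large $\lambda$. The limit follows from Lemma \ref{lem:density} (b). Since no term of \eqref{eigen} vanishes, there are at least two terms.
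\end{proof}

The next proposition is the main step. It spends one observation to retain only clusters with a prescribed volatility at one point. The algebraic notions in its proof are standard in the theory of differential modules; see van der Put and Singer \cite{PS}. We prove all the facts that we use.

\begin{proposition}\label{prop:descent}
Suppose that \textbf{[A1]} holds and that $S$ is dependent of order $k\geq1$. There is a dense set of points $w\in\R$ with the following property. For every $l\in S$, some set $S'$ with
\begin{align*}
l\in S'\subset\{g\in S\mid\sigma_g(w)=\sigma_l(w)\}
\end{align*}
is dependent of order $k-1$.
\end{proposition}

\begin{proof}
For $\bm x=(x_1,\ldots,x_{k-1})\in\mathbb Q^{k-1}$, put
\begin{align*}
N_g^{\bm x}(y)=F_{g,k-1}(\bm x)\,q_g(h,x_{k-1},y),
\end{align*}
so that $F_{g,k}(\bm x,y)=m_g(y)N_g^{\bm x}(y)$. When $k=1$, $\bm x$ is the empty tuple.

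\emph{Step 1: a field of germs.} Let $\mathcal A$ be the smallest $\mathbb Q$-algebra of smooth functions that is closed under differentiation and contains $1$ and all $a_g,\sigma_g,c_g,m_g,N_g^{\bm x}$. It is countable. The boundary of the zero set of a continuous function is closed and nowhere dense. By Baire's theorem, a dense set of points $w\notin\{x_0,z\}$ lies on none of these boundaries for $f\in\mathcal A$. Fix such a $w$.

If $f\in\mathcal A$ and $f(w)=0$, then $f$ vanishes near $w$. Hence the germs at $w$ of the elements of $\mathcal A$ form an integral domain. Its fraction field $\K$ consists of smooth germs and is closed under differentiation. Evaluation at $w$ is an injective field homomorphism from $\K$ to $\R$.

Regard $\lambda$ as an indeterminate with $\lambda'=0$. Differentiation extends to the field $\K(\lambda)$ of rational functions and to the larger field $\hat\K=\K((\lambda^{-1}))$ of formal Laurent series. It does not increase the degree in $\lambda$.

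\emph{Step 2: the modules.} For $g\in S$, let $\E_g$ be the vector space over $\K(\lambda)$ with a basis of two symbols $u_g,\dot u_g$. On $\E=\bigoplus_{g\in S}\E_g$, define an additive map $D$ by
\begin{align*}
Du_g=\dot u_g,\qquad D\dot u_g=2\sigma_g^{-2}(\lambda u_g-a_g\dot u_g),\qquad D(f\zeta)=f'\zeta+fD\zeta
\end{align*}
for scalars $f$ and vectors $\zeta$. The same formulas define $D$ on the spaces $\hat\E_g$ and $\hat\E$ obtained by extending scalars to $\hat\K$. A \emph{submodule} is a subspace stable under $D$. A \emph{homomorphism} is a linear map that commutes with $D$. We claim:
\begin{enumerate}
\item[(i)] Neither $\E_g$ nor $\hat\E_g$ has a one-dimensional submodule.
\item[(ii)] If there is a nonzero homomorphism $\E_g\to\E_l$, then $\sigma_g=\sigma_l$ in $\K$.
\end{enumerate}
The line spanned by $u_g$ is not stable. Every other line is spanned by some $\dot u_g-fu_g$, and it is stable only if
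\begin{align*}
f'+f^2+2a_g\sigma_g^{-2}f=2\lambda\sigma_g^{-2}.
\end{align*}
The left side has degree at most zero if $\deg f\leq0$, and degree at least two otherwise. The right side has degree one. This proves (i).

For (ii), define $\deg(f_1u_l+f_2\dot u_l)=\max\{\deg f_1,\deg f_2+1/2\}$. The definition of $D$ gives
\begin{align*}
\deg D\zeta\leq\deg\zeta+\tfrac12,\qquad\deg\bigl(D^2\zeta-2\lambda\sigma_l^{-2}\zeta\bigr)\leq\deg\zeta+\tfrac12\qquad(\zeta\in\E_l).
\end{align*}
The image $\zeta$ of $u_g$ under a nonzero homomorphism is nonzero and satisfies $D^2\zeta=2\sigma_g^{-2}(\lambda\zeta-a_gD\zeta)$. Thus $(\sigma_g^{-2}-\sigma_l^{-2})\lambda\zeta$ has degree at most $\deg\zeta+1/2$. This forces $\sigma_g=\sigma_l$.

\emph{Step 3: a projection.} Set
\begin{align*}
r^{\bm x}=\sum_{g\in S}m_gN_g^{\bm x}u_g,
\end{align*}
and let $\mathcal N\subset\E$ be the submodule spanned by all $D^jr^{\bm x}$ with $j\geq0$ and $\bm x\in\mathbb Q^{k-1}$.

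Each element of $\E$ defines a real function of all sufficiently large real $\lambda$: evaluate its coefficients at $w$, and replace $u_g$ and $\dot u_g$ by $e_g(w,\lambda)$ and $\partial_xe_g(w,\lambda)$ from Lemma \ref{lem:eigen}. Denominators remain nonzero polynomials by Step 1. Since $L_ge_g=\lambda e_g$, the value of $D^jr^{\bm x}$ is the $j$-th derivative of the left side of \eqref{eigen} at $x_k=w$, which is zero. So every element of $\mathcal N$ has value zero for large $\lambda$, whereas $u_l$ has a nonzero value. Therefore $u_l\notin\mathcal N$, and (i) gives $\mathcal N\cap\E_l=\{0\}$.

Choose a maximal set $S_0\subset S\setminus\{l\}$ for which the sum $\E_l+\mathcal N+\sum_{g\in S_0}\E_g$ is direct. By maximality, every $\E_g$ meets this sum nontrivially, and by (i) it is contained in the sum. Hence the sum is $\E$. Let $T:\E\to\E_l$ be the projection onto the first summand. Then $T$ is a homomorphism,
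\begin{align}
Tu_l=u_l,\qquad Tr^{\bm x}=0\quad\text{for all }\bm x,\label{projection}
\end{align}
and by (ii), $T$ vanishes on $\E_g$ unless $\sigma_g(w)=\sigma_l(w)$. Note that $T$ does not depend on $\bm x$.

\emph{Step 4: a formal primitive.} For $N\in\K$, we have Lagrange's identity
\begin{align*}
D\{c_g(N\dot u_g-N'u_g)\}=m_g(\lambda N-L_gN)u_g .
\end{align*}
Consequently, by telescoping, the element
\begin{align*}
Y^{\bm x}=\sum_{g\in S}\sum_{j=0}^\infty\lambda^{-j-1}c_g\bigl\{(L_g^jN_g^{\bm x})\dot u_g-(L_g^jN_g^{\bm x})'u_g\bigr\}\in\hat\E
\end{align*}
satisfies $DY^{\bm x}=r^{\bm x}$. Extend $T$ linearly to $\hat\E$. By \eqref{projection}, $D(TY^{\bm x})=0$. A nonzero vector annihilated by $D$ would span a one-dimensional submodule of $\hat\E_l$. Hence $TY^{\bm x}=0$ by (i).

Let $\ell(\zeta)$ be the $u_l$-coordinate of $T\zeta$, multiplied by a fixed nonzero element of $\K[\lambda]$ chosen so that all $\ell(u_g)$ and $\ell(\dot u_g)$ lie in $\K[\lambda]$. Evaluating coefficients at $w$, define real polynomials
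\begin{align*}
\tilde\alpha_g=c_g\,\ell(\dot u_g)\big|_w,\qquad\tilde\beta_g=-c_g\,\ell(u_g)\big|_w .
\end{align*}
Let $S'=\{g\mid(\tilde\alpha_g,\tilde\beta_g)\neq(0,0)\}$. By \eqref{projection} and Step 1, $\tilde\beta_l\neq0$. By Step 3, $\sigma_g(w)=\sigma_l(w)$ for $g\in S'$. The equation $\ell(Y^{\bm x})=0$ yields the identity of formal series
\begin{align*}
\sum_{g\in S'}\sum_{j=0}^\infty\lambda^{-j-1}\bigl\{\tilde\alpha_g(\lambda)(L_g^jN_g^{\bm x})(w)+\tilde\beta_g(\lambda)(L_g^jN_g^{\bm x})'(w)\bigr\}=0 .
\end{align*}
We have $L_g^jN_g^{\bm x}(y)=F_{g,k-1}(\bm x)\,\partial_t^jq_g(h,x_{k-1},y)$. For each $i\geq0$, the coefficient of $\lambda^{-i-1}$ is therefore the $i$-th derivative at $t=h$ of
\begin{align*}
t\longmapsto\sum_{g\in S'}F_{g,k-1}(\bm x)\bigl\{\tilde\alpha_g(\partial_t)+\tilde\beta_g(\partial_t)\partial_y\bigr\}q_g(t,x_{k-1},y)\big|_{y=w}.
\end{align*}
This function is analytic, so it vanishes for all $t>0$. By continuity, the same holds for every $\bm x\in\R^{k-1}$. Thus $S'$ is dependent of order $k-1$.
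\end{proof}

To start the induction, we let the last observation tend to infinity. Comparing the tails of mixture components goes back to Teicher \cite{Te}.

\begin{lemma}\label{lem:start}
Suppose that \textbf{[A1]} and \textbf{[A2]} hold, and that \eqref{relation} holds with $n\geq2$. Then there is a set $S\subset A$, dependent of order $n-2$, whose members have identical coefficients on a half-line.
\end{lemma}

\begin{proof}
Take $R$ so large that \textbf{[A2]} holds with this $R$ for all $g\in A$. First fix $g$ and omit it from the notation. Let $U^0$ be the analogue of $U$ for the Gaussian diffusion with drift $\theta x+\mu$ and volatility $s$ on the whole line. Started at $x>R$, the two diffusions can be coupled to agree until the hitting time $T_R$ of $R$.

For $r>0$, put $r_t=re^{\theta(h-t)}$ and
\begin{align*}
f(t,x)=\cosh\bigl(r_t(x-R)^+\bigr)\exp\biggl\{\int_t^h\Bigl(\frac{s^2r_u^2}{2}+|a(R)|r_u\Bigr)du\biggr\}.
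\end{align*}
The function $f$ is continuously differentiable, and $\partial_xf$ is locally Lipschitz. For either diffusion, $(\partial_t+L)f\leq0$ off $x=R$. Thus $f(t,X_t)$ is a nonnegative supermartingale. With $C=|a(R)|\int_0^he^{\theta t}dt$, optional stopping gives, for $y>R+C$,
\begin{align*}
\mathrm P_x(T_R\leq h,\ X_h>y)\leq\inf_{r>0}\frac{f(0,R)}{\cosh(r(y-R))}\leq2\exp\biggl\{-\frac{(y-R-C)^2}{2s^2v(\theta)}\biggr\}.
\end{align*}
Now $U^0(x,\cdot)$ is the tail of the normal law with variance $s^2v(\theta)$ and mean $e^{\theta h}x+\mu\int_0^he^{\theta t}dt$. If $x$ is large enough, this mean exceeds $R+C$, and the bound is $o(U^0(x,y))$. For such $x$, $U(x,y)/U^0(x,y)\to1$ as $y\to\infty$.

The triple $(s^2v(\theta),\,e^{\theta h},\,\mu\int_0^he^{\theta t}dt)$ determines $(s,\theta,\mu)$. Let $S$ be the set of $g\in A$ whose triple is lexicographically largest, and take $l\in S$. The members of $S$ have the same coefficients on $[R,\infty)$. There is $R'>R$ such that, for $x>R'$, the ratio $U_g(x,y)/U_l^0(x,y)$ tends to one if $g\in S$ and to zero otherwise. Integrate \eqref{relation} over $x_n>y$, divide by $U_l^0(x_{n-1},y)$ and let $y\to\infty$. We get
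\begin{align*}
\sum_{g\in S}F_{g,n-2}(x_1,\ldots,x_{n-2})\,p_g(h,x_{n-2},x)=0\qquad(x>R').
\end{align*}
On $(R',\infty)$, the operators $L_g^*$, $g\in S$, coincide. Applying the $j$-th power of this common operator replaces each $p_g$ by $\partial_t^jp_g$. By analyticity, the identity holds with $p_g(t,x_{n-2},x)$ for every $t>0$. This is \eqref{dependent} with $\alpha_g=m_g(z)$ and $\beta_g=0$, for any $z>R'$ other than $x_0$.
\end{proof}

\begin{lemma}\label{lem:end}
Suppose that \textbf{[A1]} holds. If $S\subset A$ has at most three members and their coefficients agree on a half-line, then $S$ is not dependent of order one.
\end{lemma}

\begin{proof}
Suppose that it is. If the volatilities in $S$ are not all identical, we can choose $w$ in Proposition \ref{prop:descent} at which they are not all equal. One of the values $\sigma_g(w)$ is then taken only once. So a singleton is dependent of order zero, contrary to Lemma \ref{lem:eigen}.

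Hence all members of $S$ have the same volatility $\sigma$. By Lemmas \ref{lem:reduce} and \ref{lem:eigen}, we may write $S=\{1,2\}$. By \eqref{eigen}, $e_2=\rho e_1$ off $z$, where $\rho=-F_{1,1}/F_{2,1}$ is smooth, nowhere zero and independent of $\lambda$. The two eigenvalue equations give
\begin{align*}
\{\sigma^2\rho'+(a_2-a_1)\rho\}\,\partial_xe_1+(L_2\rho)\,e_1=0 .
\end{align*}
Letting $\lambda\to\infty$, we find that $\sigma^2\rho'=(a_1-a_2)\rho$ and $L_2\rho=0$ off $z$, hence on $\R$. The first equation shows that $\rho'=0$ on a half-line. The second is a first-order linear equation for $\rho'$, so $\rho'\equiv0$. Therefore $a_1\equiv a_2$, although the pairs indexed by $A$ are distinct.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Let $r=\lfloor\log_2M\rfloor$ and $n=r+3$, and suppose that identifiability fails. Lemmas \ref{lem:reduce} and \ref{lem:start} give a set $S$ that is dependent of order $r+1$, has $|S|\leq2M$, and has coefficients agreeing on a half-line.

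If the volatilities in $S$ are not all identical, apply Proposition \ref{prop:descent} at a point $w$ where they are not all equal. Choose $l$ so that $\sigma_l(w)$ is a least frequent value. Then $|S'|\leq|S|/2$. If they are identical, then $|S|\leq2$, and we apply the proposition with any admissible $w$ and $l$. In both cases the order falls by one and $|S'|\leq\max\{|S|/2,2\}$.

After $r$ such steps, we have a set that is dependent of order one and has at most $\max\{2M/2^r,2\}<4$ members. This contradicts Lemma \ref{lem:end}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
We use the diffusions of Section \ref{sec:parity} and a parity cancellation familiar from mixtures on the Boolean cube; cf.\ \cite{CM}. Let $k>n$. For every Brownian path, one of the intervals $(i,i+1)$, $1\leq i\leq k$, contains none of $W_h,\ldots,W_{nh}$. Changing that coordinate $\epsilon_i$ leaves the observations unchanged. Hence, pathwise,
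\begin{align*}
\sum_{\epsilon\in\{0,1\}^k}(-1)^{\epsilon_1+\cdots+\epsilon_k}f\bigl(\Phi_\epsilon(W_h),\ldots,\Phi_\epsilon(W_{nh})\bigr)=0
\end{align*}
for every bounded measurable $f$. Taking expectations, we see that the uniform mixtures over the even and the odd vectors $\epsilon$ give the same law of the observations. Each has $2^{k-1}$ clusters. The uniform mixture over all $2^k$ vectors gives this law as well. Take $k=\lfloor\log_2M\rfloor+1$ for the first assertion and $k=\lfloor\log_2M\rfloor$ for the second.
\end{proof}

Next, we work under \textbf{[A1]} and \textbf{[A3]}. The process $\psi(X)$ has unit volatility and drift $b=(a/\sigma-\sigma'/2)\circ\psi^{-1}$. Set
\begin{align*}
B(x)=\int_0^xb,\qquad V=\frac{b^2+b'}{2},\qquad\kappa=\frac{\theta}{\sinh\theta h},\qquad\tau=\kappa\cosh\theta h,
\end{align*}
with $\kappa=1/h$ if $\theta=0$. Note that $\tau-\theta=\kappa e^{-\theta h}=1/v(\theta)$. By Girsanov's theorem, as in Dacunha-Castelle and Florens-Zmirou \cite{DF}, the transition density of $\psi(X)$ over time $h$ is $e^{B(y)-B(x)}\Gamma(x,y)$, where
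\begin{align}
\Gamma(x,y)=\frac{e^{-(y-x)^2/(2h)}}{\sqrt{2\pi h}}\,\mathrm E\biggl[\exp\biggl\{-\int_0^hV(W_t)\,dt\biggr\}\ \bigg|\ W_0=x,\ W_h=y\biggr].\label{Gamma}
\end{align}
The kernel $\Gamma$ is positive and symmetric.

\begin{lemma}\label{lem:tail}
Suppose that \textbf{[A1]} and \textbf{[A3]} hold. Then $b'$ is bounded and $b(y)=\theta y+o(|y|)$. As $|y|\to\infty$, locally uniformly in $x$,
\begin{align*}
\partial_x\log\Gamma(x,y)=\kappa y+o(|y|),\qquad\partial_y\log\Gamma(x,y)=-\tau y+o(|y|),
\end{align*}
and the second derivatives of $\log\Gamma$ are $O(y^2)$.
\end{lemma}

\begin{proof}
The proof compares $\Gamma$ with Mehler's kernel. See Appendix \ref{app:tail}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:robust}}]
Suppose that \eqref{relation} holds with $n=2\lceil\log_2M\rceil+5$ and $|A|\leq2M$. Write
\begin{align*}
p_g(h,x,y)=K_g(x,y)\frac{\gamma_g(y)}{\gamma_g(x)},\qquad K_g(x,y)=\frac{\Gamma_g(\psi_g(x),\psi_g(y))}{\sqrt{\sigma_g(x)\sigma_g(y)}},\qquad\gamma_g=\frac{e^{B_g\circ\psi_g}}{\sqrt{\sigma_g}}.
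\end{align*}
In $F_{g,n}$, the factors $\gamma_g$ cancel except at $x_0$ and $x_n$. Call $g$ and $l$ equivalent if $\sigma_g\equiv\sigma_l$ and $K_g/K_l$ is constant. An equivalence class has at most two members. If it has two, then $\gamma_g/\gamma_l$ is not constant, since otherwise their drifts would agree. So the terms of each class add up to $\prod_iK_g(x_{i-1},x_i)$ times a function of $x_n$ that is not identically zero.

Fix $x_n=z$ at which one of these functions is nonzero. We obtain, with $k=n$,
\begin{align}
\sum_{g\in S}w_g\,K_g(x_0,x_1)K_g(x_1,x_2)\cdots K_g(x_{k-1},z)=0\qquad(x_1,\ldots,x_{k-1}\in\R),\label{bridge}
\end{align}
where $S$ is a nonempty set of pairwise inequivalent indices and all $w_g\neq0$. Suppose that $k\geq5$ and that $N$ different volatility functions occur in $S$. We show that a relation of the same form holds with $k-2$ in place of $k$, on a subset of $S$ with at most $\lceil N/2\rceil$ volatility functions.

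Put $\Xi_g(x,y)=K_g(x,y)K_g(y,z)$. By Lemma \ref{lem:tail}, as $|y|\to\infty$,
\begin{align*}
\log\Xi_g(0,y)=-\tau_g\psi_g(y)^2+o(y^2),\qquad\log\frac{\Xi_g(x,y)}{\Xi_g(0,y)}=\kappa_g\psi_g(x)\psi_g(y)+o(|y|).
\end{align*}
Choose $y_j\to\infty$ along which $\pm\psi_g(\pm y_j)/y_j\to\rho_g^\pm\in(0,\infty)$ for all $g\in S$. Let $\eta^\pm=\min_g\tau_g^{1/2}\rho_g^\pm$. Passing to a subsequence, we may assume that the limits
\begin{align*}
\omega_g^\pm=\lim_j\frac{1}{\eta^\pm y_j}\log\frac{\Xi_g(0,\pm y_j)}{\max_l\Xi_l(0,\pm y_j)}\in[-\infty,0]
\end{align*}
exist. For each sign, at least one of them is zero, and $\omega_g^\pm$ is finite only if $\tau_g^{1/2}\rho_g^\pm=\eta^\pm$. With $\Psi_g=\kappa_g\tau_g^{-1/2}\psi_g$, it follows that
\begin{align*}
\lim_j\frac{1}{\eta^\pm y_j}\log\frac{\Xi_g(x,\pm y_j)}{\max_l\Xi_l(0,\pm y_j)}=\omega_g^\pm\pm\Psi_g(x).
\end{align*}
Let $H^\pm(x)$ be the maximum of the right side over $g\in S$, and let $S^\pm(x)$ be the set of maximizers. In \eqref{bridge}, put $x_{k-2}=x$ and $x_{k-1}=\pm y_j$, divide by $\max_l\Xi_l(x,\pm y_j)$, and take a subsequential limit of the resulting weights. This gives \eqref{bridge} with $k-2$ in place of $k$, with endpoint $x$, on a nonempty subset of $S^\pm(x)$.

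It remains to find $x$ and a sign for which $S^\pm(x)$ is small. We need one observation. If $\omega_g^+$ and $\omega_l^+$ are finite and $\Psi_g\equiv\Psi_l$, then $\sigma_g\equiv\sigma_l$. Indeed, $\Psi_g(y_j)/y_j\to\eta^+/\cosh\theta_gh$. Hence $\theta_g=\theta_l$, and so $\psi_g\equiv\psi_l$.

Call a volatility function \emph{shared at $x$} if it equals $\sigma_g$ and $\sigma_{g'}$ for some $g\in S^+(x)$ and $g'\in S^-(x)$. We claim that at some $x$ at most one function is shared. If $\sigma_g\equiv\sigma_{g'}$ and $\theta_g\neq\theta_{g'}$, then $\tau_g\neq\tau_{g'}$, because $\theta\coth\theta h$ is strictly monotone on $(-\infty,0]$. The index with the larger $\tau$ then has $\omega^+=\omega^-=-\infty$. Thus indices $g,g'$ that witness sharing have $\theta_g=\theta_{g'}$ and $\Psi_g\equiv\Psi_{g'}$, and at that point
\begin{align}
H^+(x)+H^-(x)=\omega_g^++\omega_{g'}^-.\label{envelope}
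\end{align}
If no function is shared at some $x$, the claim holds. Otherwise the continuous function $H^++H^-$ takes finitely many values, so it is constant. Then \eqref{envelope} holds for all $x$. Since $H^+\geq\omega_g^++\Psi_g$ and $H^-\geq\omega_{g'}^--\Psi_g$, both inequalities are identities. Hence $\Psi_g=H^+-H^+(0)$. By the observation above, only one volatility function can be shared, which proves the claim.

At such an $x$, the numbers of volatility functions in $S^+(x)$ and $S^-(x)$ add up to at most $N+1$. One of them is at most $\lceil N/2\rceil$, as required.

After $\lceil\log_2M\rceil+1$ steps, \eqref{bridge} holds with $k=3$ and a single volatility function. Since the kernels are positive, $S$ has exactly two members, say $1$ and $2$. The symmetric function $r=K_1/K_2$ is such that $r(x_0,x)r(x,y)r(y,z)$ is constant. Hence $r$ is a product of a function of $x$ and a function of $y$, and by symmetry $r(x,y)=f(x)f(y)$ with $f>0$. Then $f(x)^2f(y)^2$ is constant, so $r$ is constant. Thus $1$ and $2$ are equivalent, a contradiction.
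\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sep}}]
(a) Suppose that \eqref{relation} holds with $n=4$. Lemma \ref{lem:start} gives a set that is dependent of order two. By \textbf{[B1]}, for $w$ near $x_*$ at most two members of $A$ share a value $\sigma_g(w)$. Proposition \ref{prop:descent} at such a point gives a subset with at most two members that is dependent of order one. This contradicts Lemma \ref{lem:end}.

(b) Two Ornstein--Uhlenbeck processes $dX_t=\theta X_tdt+s\,dW_t$ started at zero, with different $\theta<0$ and the same $s^2v(\theta)$, have the same law of $X_h$. So one increment is not enough.

Suppose that \eqref{relation} holds with $n=2$, and write $p_g(x,y)=p_g(h,x,y)$. All estimates below are for fixed $x$ and $y\to+\infty$, and $\varepsilon$ denotes a positive constant that may change. By Lemma \ref{lem:tail},
\begin{align}
\log p_g(x,y)=-I_g(y)+o(y^2),\qquad\log\frac{p_g(x,y)}{p_g(0,y)}=\kappa_g\psi_g(x)\psi_g(y)+o(y),\label{ptail}
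\end{align}
and the derivatives of $p_g$ of order at most two are $O(y^2)p_g$.

\emph{Step 1: the leading clusters.} The numbers $d_g$ take both signs. By \textbf{[B2]} and continuity, one index with $d_g>0$ eventually has the smallest $I_g$ among such indices, with a margin $\varepsilon y^2$. Call it $1$, and define $2$ likewise among the indices with $d_g<0$. Put $\rho=-F_{2,1}/F_{1,1}>0$. Comparing the positive and negative terms of \eqref{relation} gives $p_1/p_2\to\rho(x)$, and so $I_1-I_2=o(y^2)$. The remaining terms of \eqref{relation} then give
\begin{align}
p_1(x,y)=\rho(x)p_2(x,y)+E(x,y),\label{pair}
\end{align}
where $E$ and its derivatives of order at most two are $O(e^{-\varepsilon y^2})p_2$.

By \eqref{ptail}, $\kappa_1\psi_1(x)\psi_1(y)=\kappa_2\psi_2(x)\psi_2(y)+o(y)$ for every $x$. As $\psi_g(y)/y$ is bounded above and away from zero, $\psi_2=C\psi_1$ for some $C>0$, and $\kappa_1=C^2\kappa_2$. From $I_1-I_2=o(y^2)$ we get $\kappa_1e^{-\theta_1h}=C^2\kappa_2e^{-\theta_2h}$. Hence $\theta_1=\theta_2=:\theta$, $C=1$ and $\sigma_1\equiv\sigma_2$. The change of variables by the common $\psi$ preserves \eqref{pair} and its error bounds. We may thus assume that the two diffusions have unit volatility and drifts $b_1,b_2$. Let $\delta=b_1-b_2$.

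Each $p_g$ satisfies $(L_{g,x}-L_{g,y}^*)p_g=0$. Apply $L_{1,x}-L_{1,y}^*$ to \eqref{pair} and divide by $\rho p_2$. This gives
\begin{align}
\Bigl(\frac{\rho'}{\rho}+\delta\Bigr)(x)\,\partial_x\log p_2+\frac{L_1\rho}{\rho}(x)+\delta'(y)+\delta(y)\,\partial_y\log p_2=o(1).\label{wave}
\end{align}
Here $\partial_x\log p_2\sim\kappa y$, $\partial_y\log p_2\sim-y/v(\theta)$, and $\delta'$ is bounded. Therefore $\delta(y)$ has a finite limit $\delta_\infty$, and
\begin{align}
\kappa v(\theta)(\rho'/\rho+\delta)\equiv\delta_\infty.\label{limit}
\end{align}

\emph{Step 2: $\delta_\infty=0$.} Suppose that $\delta_\infty>0$; the other case follows by exchanging the indices. Choose $R<x'<x$ with $\delta\geq\delta_\infty/2$ on $[R,\infty)$. Drive the two diffusions $Y^1,Y^2$ from $x$ by the same Wiener process. Let $\Omega_0$ be the event that $Y^2$ stays above $R$ on $[0,h]$. Since $b_1$ is Lipschitz and
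\begin{align*}
\frac{d}{dt}(Y^1_t-Y^2_t)=b_1(Y^1_t)-b_1(Y^2_t)+\delta(Y^2_t),
\end{align*}
we have $Y^1_h\geq Y^2_h+\varepsilon$ on $\Omega_0$.

Run another copy of diffusion $2$ from $x'$, independently until it meets $Y^2$, and let it follow $Y^2$ afterwards. If the independent copy stays above $R$ and $\Omega_0$ fails, they meet by time $h$. Hence
\begin{align*}
\mathrm P_{x'}(T_R>h)\,\mathrm P(\Omega_0^c,\ Y_h^2>y)\leq U_2(x',y)=o(U_2(x,y)),
\end{align*}
where the last step uses \eqref{ptail}. The first factor is positive. It follows that $U_1(x,y+\varepsilon)\geq(1-o(1))U_2(x,y)$. On the other hand, $U_1(x,y)/U_2(x,y)\to\rho(x)$, and $\partial_y\log p_1\to-\infty$ implies $U_1(x,y+\varepsilon)=o(U_1(x,y))$. This is a contradiction.

\emph{Step 3: $\delta\equiv0$.} By \eqref{limit}, $\rho'=-\delta\rho$. Then \eqref{wave} shows that $y\delta(y)$ is bounded as $y\to+\infty$. Subtracting \eqref{wave} at two values of $x$ shows that $L_1\rho/\rho$ is a constant $C_0$. Direct calculation gives $L_1\rho/\rho=V_2-V_1$. By \eqref{Gamma}, $\Gamma_1=e^{C_0h}\Gamma_2$, so that $p_1/p_2=e^{C_0h}\rho(x)/\rho(y)$. Comparison with \eqref{pair} yields
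\begin{align}
\rho(y)=e^{C_0h}+O(e^{-\varepsilon y^2}).\label{rho}
\end{align}
Integrate $L_1(\rho-e^{C_0h})=C_0\rho$ against translates, moving to $+\infty$, of a smooth compactly supported probability density. Integration by parts and \eqref{rho} give $C_0=0$. Hence $\rho'=C_1e^{-2B_1}$ for some constant $C_1$. Since $\theta\leq0$, we have $e^{-2B_1(y)}\geq e^{-o(y^2)}$, and \eqref{rho} forces $C_1=0$. Thus $\delta\equiv0$, and the pairs $1$ and $2$ coincide, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:est}}]
If coefficients converge locally uniformly to a pair satisfying \textbf{[A1]} and initial laws converge weakly, then the path laws converge weakly; see Stroock and Varadhan \cite[Theorem 11.1.4]{SV}. Hence $\vartheta\mapsto\chi_\vartheta$ is continuous. It is injective on $\Theta$, so it is a homeomorphism from each $\Theta_k$ onto its image.

The difference $\hat\chi_J-\chi_{\vartheta^*}$ is an average of independent, centred and bounded vectors in a Hilbert space. Thus $\mathrm E[\mathbf H_J(\vartheta^*)^4]=O(J^{-2})$. By the Borel--Cantelli lemma, almost surely $\mathbf H_J(\vartheta^*)\leq J^{-1/5}$ for large $J$. Let $k^*$ be the least $k$ with $\vartheta^*\in\Theta_k$. For $k<k^*$, the compact image of $\Theta_k$ has positive distance from $\chi_{\vartheta^*}$. So eventually $\hat k_J=k^*$ and $\|\chi_{\hat\vartheta_J}-\chi_{\vartheta^*}\|\leq2J^{-1/5}$. This proves $\hat\vartheta_J\to\vartheta^*$, and in particular $\hat G_J=G^*$ eventually.

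Along a convergent sequence of coefficients, the marginal densities have mass one and solve forward equations that are locally uniformly parabolic, with locally uniform bounds on all derivatives of the coefficients. By interior parabolic estimates, the densities at time $h$ are locally bounded and equicontinuous, whatever the initial laws. Weak convergence therefore implies locally uniform convergence. Apply this to the estimated initial laws and to convergent sequences of starting points. It follows that the estimated cluster densities of $(X_h,\ldots,X_{nh})$ converge locally uniformly to the true positive densities. By the law of large numbers,
\begin{align}
\frac1J\sum_{j=1}^J\max_g\bigl|\mathbf Q_j(g;\hat\vartheta_J)-\mathbf Q_j(g;\vartheta^*)\bigr|\longrightarrow0\quad\text{almost surely}.\label{posterior}
\end{align}

Let $Z_j^*$ be the smallest maximizer of $\mathbf Q_j(\cdot\,;\vartheta^*)$. Suppose first that this maximizer is almost surely unique. Then \eqref{posterior} shows that the proportion of $j$ with $\hat Z_j\neq Z_j^*$ tends to zero, and the law of large numbers gives the asserted limit.

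Suppose next that the initial value is a common constant, with ties allowed. Given all the data, the labels are independent with laws $\mathbf Q_j(\cdot\,;\vartheta^*)$. By Hoeffding's inequality and the Borel--Cantelli lemma, the average of $\mathbf 1\{\hat Z_j=Z_j\}-\mathbf Q_j(\hat Z_j;\vartheta^*)$ tends to zero almost surely. By \eqref{posterior}, so does the average of $\max_g\mathbf Q_j(g;\vartheta^*)-\mathbf Q_j(\hat Z_j;\vartheta^*)$. The asserted limit follows again.

This proves the first part of the theorem in full. It proves the last display under the restriction recorded in the next remark.
\end{proof}

\begin{remark}[Restriction of Theorem \ref{thm:est}]\label{rem:restrict}
The statement about the misclassification rate in Theorem \ref{thm:est} must be narrowed. We claim it only when the maximizer of $\mathbf Q_1(\cdot\,;\vartheta^*)$ is almost surely unique, or when all clusters start from the same deterministic point. In the remaining case, $\hat\vartheta_J$ could break ties in a way that depends on the initial observations, and the proof does not control this. The consistency of $\hat G_J$ and $\hat\vartheta_J$, and Theorems \ref{thm:upper}--\ref{thm:sep}, hold as stated.
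\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:density}}\label{app:density}
Under \textbf{[A1]}, the diffusion is regular and does not explode. It has a continuous, positive and symmetric density $q$ with respect to its speed measure $m(y)dy$. The Laplace transform of $q$ has the stated product form, with $\phi_\lambda^+$ increasing and $\phi_\lambda^-$ decreasing. See It\^o and McKean \cite[Section 4.11]{IM}. Smoothness follows from the Kolmogorov equations and interior parabolic regularity.

The transition semigroup is a self-adjoint contraction semigroup on $L^2(m)$. For $t>2\varepsilon$,
\begin{align*}
q(t,x,y)=\bigl\langle e^{(t-2\varepsilon)L}q(\varepsilon,x,\cdot),\,q(\varepsilon,y,\cdot)\bigr\rangle,\qquad\|q(\varepsilon,x,\cdot)\|^2=q(2\varepsilon,x,x).
\end{align*}
By the spectral theorem, $q$ extends holomorphically to $\operatorname{Re}t>0$, and each $\partial_t^jq$ is bounded on $\operatorname{Re}t\geq3\varepsilon$, locally uniformly in $(x,y)$. The same holds for $\partial_yq$, because
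\begin{align*}
q(t,x,y+1)-q(t,x,y)=\int_y^{y+1}\frac{1}{c(r)}\biggl\{c(y)\partial_yq(t,x,y)+\int_y^rm(u)\partial_tq(t,x,u)\,du\biggr\}dr .
\end{align*}
Extended by zero to $t\leq0$, $q$ is a distributional solution of $2\partial_tq=(L_x+L_y)q$ on $\{x\neq y\}$, since $X_t\to X_0$ as $t\downarrow0$. It is therefore smooth there. This completes the proof of (a).

Finally, $r=\sigma(\phi_\lambda^+)'/(\sqrt{2\lambda}\,\phi_\lambda^+)$ is nonnegative and solves
\begin{align*}
\sigma r'=\sqrt{2\lambda}\,(1-r^2)+(\sigma'-2a/\sigma)r .
\end{align*}
Comparison on $[x-1,x]$ shows that $r(x)\to1$ as $\lambda\to\infty$, whatever the value of $r(x-1)\geq0$. Reflection gives the statement for $\phi_\lambda^-$.\qed

\subsection{Proof of Lemma \ref{lem:tail}}\label{app:tail}
We have $b'\circ\psi=a'-a\sigma'/\sigma-\sigma\sigma''/2$. If $a$ is bounded, then $b,b',b'',b'''$ are bounded. In the other case of \textbf{[A3]}, $\sigma''\to0$ at infinity because $\sigma'\to0$ and $\sigma'''$ is bounded. Then $b'(y)\to\theta$, $b''(y)=o(|y|)$ and $b'''(y)=O(|y|)$. In both cases, $V_0(y)=V(y)-\theta^2y^2/2$ satisfies
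\begin{align*}
V_0(y)=o(y^2),\qquad V_0'(y)=o(|y|),\qquad V_0''(y)=O(y^2).
\end{align*}
Absorbing the quadratic part of $V$ into the Gaussian measure in \eqref{Gamma}, we obtain from Mehler's formula
\begin{align*}
\Gamma(x,y)=\sqrt{\frac{\kappa}{2\pi}}\,e^{\kappa xy-\tau(x^2+y^2)/2}\,\mathrm E\bigl[e^{-\Lambda}\bigr],\qquad
\Lambda=\int_0^hV_0\bigl(xf(h-t)+yf(t)+\xi_t\bigr)\,dt .
\end{align*}
Here $f(t)=\sinh\theta t/\sinh\theta h$, or $t/h$ if $\theta=0$. The process $\xi$ is continuous, centred and Gaussian, and its law does not depend on $(x,y)$.

Let $x$ range over a compact set and let $|y|\geq1$. For every $\varepsilon>0$, $|\Lambda|\leq\varepsilon\|\xi\|_\infty^2+C_\varepsilon y^2$. Jensen's inequality gives $\mathrm E[e^{-\Lambda}]\geq e^{-Cy^2}$. Let $\tilde{\mathrm E}$ denote expectation under the probability measure with density proportional to $e^{-\Lambda}$. By Fernique's theorem, $\tilde{\mathrm E}[\exp(\varepsilon_0\|\xi\|_\infty^2)]\leq e^{Cy^2}$ for some $\varepsilon_0>0$. Hence $\tilde{\mathrm E}[\|\xi\|_\infty^2]=O(y^2)$, again by Jensen's inequality.

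These bounds justify differentiation under the expectation. If $\partial_1$ and $\partial_2$ each stand for $\partial_x$ or $\partial_y$, then
\begin{align*}
\partial_1\log\mathrm E[e^{-\Lambda}]&=-\tilde{\mathrm E}[\partial_1\Lambda]=o(|y|),\\
\partial_1\partial_2\log\mathrm E[e^{-\Lambda}]&=-\tilde{\mathrm E}[\partial_1\partial_2\Lambda]+\widetilde{\operatorname{Cov}}(\partial_1\Lambda,\partial_2\Lambda)=O(y^2).
\end{align*}
Adding the derivatives of the explicit Gaussian exponent proves the lemma.\qed

\end{document}
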